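# Stochastic neural networks with correlated weights – Approximation of arbitrary dynamics by the pair correlations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Faugeras and MacLaurin characterized the limit law of a discrete-time network of noisy neurons whose synaptic weights form a stationary Gaussian field. We ask which collective dynamics this law can display. Fix the neuron model, with positive noise and leak factor $\gamma\in[0,1)$, and let $X_t$ be the vector of correlations between neurons at distances $1,\dots,m$. Let $\Phi$ be any continuous self-map of the set of possible correlation vectors, and let $\varepsilon>0$. We construct a finite-range covariance of the weights, of large amplitude, such that $X_{t+1}=\gamma^2X_t+(1-\gamma^2)\Phi(X_t)$ up to an error $\varepsilon$ at all large times. When all neurons receive the same current, a single large network of $N$ neurons with frozen weights obeys the same relation for $e^{cN}$ steps. This holds with high probability, from any initial state, after a transient. For $\gamma=0$ and centred weights, we also construct limit equations that are chaotic on an open set of initial covariances.

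**Résumé**

**Réseaux de neurones stochastiques à poids corrélés – approximation de dynamiques arbitraires par les corrélations de paires.** Nous étudions aux temps longs la loi limite obtenue par Faugeras et MacLaurin pour un réseau bruité en temps discret. Pour toute application continue $\Phi$ de l'ensemble des vecteurs de corrélations dans lui-même, une covariance des poids bien choisie, de portée finie et de grande amplitude, impose la relation $X_{t+1}=\gamma^2X_t+(1-\gamma^2)\Phi(X_t)$ à $\varepsilon$ près. Si tous les neurones reçoivent le même courant, un grand réseau à poids gelés vérifie cette relation, avec grande probabilité, pendant un temps exponentiel en sa taille.

## Version française abrégée

La section 2 présente le modèle et sa loi limite. Le théorème 3.1 établit que les corrélations de paires peuvent suivre une dynamique prescrite, avec une petite erreur à chaque pas. Lorsque $\gamma=0$ et que les poids sont centrés, le théorème 3.7 fournit des équations limites dont l'exposant de Lyapunov est strictement positif sur une région piégeante. La section 4 traite des réseaux finis dont les neurones reçoivent le même courant. Le théorème 4.1 y donne une estimation à poids gelés, uniforme en temps. Le corollaire 4.5 en déduit des états métastables en nombre arbitraire et des oscillations de période arbitraire.

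## 1 Introduction

In a large network with independent random weights, the neurons are asymptotically independent [17, 4, 14]; see [19] for a recent survey. Faugeras and MacLaurin [6, 7, 8] allowed the weights to be correlated. The neurons then remain correlated in the limit, and [7] gives a recursion in time for their covariances. A continuous-time version is treated in [9].

Two of the aims stated in [6] are to account for emergent phenomena and to understand finite-size effects. To our knowledge, the existing theorems on this model all concern a fixed time horizon. They leave open what the recursion can produce in the long run, and whether a finite network reproduces it.

We address both questions.

- The pair correlations of the limit law can be made to follow any continuous dynamics, up to a contribution of the leak and a small error per step (Theorem 3.1).
- For $\gamma=0$ and centred weights, the recursion itself can be chaotic (Theorem 3.7).
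- When all neurons receive the same current, one realization of the network follows the prescribed dynamics for exponentially long times. The initial state is arbitrary and may depend on the weights (Theorem 4.1).

Recurrent networks are known to approximate dynamical systems when their weights are chosen one by one [10], or have a low-rank structure with several populations [3]. Here there is one statistically homogeneous population, the weights may be centred, and only their covariance is chosen. The prescribed dynamics is carried by the correlations between neurons.

The construction treats the covariance as a table that says which spatial frequencies feed which others. In Fourier variables this is a variance profile, of the kind studied in [1]. Programming a system through its frequency interactions is in the spirit of Tao [18], and placing arbitrary dynamics on a simplex is in the spirit of Smale [16].

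For finite networks we prove that the fluctuations due to the noise are locally Gaussian, uniformly in the initial state. This property underlies the mean-field theory of Mézard and Sakellariou [13], and we obtain it by Stein's method in the form of [5, 15]. For independent weights and finite horizons, a class of weight-dependent initial conditions is treated in [12].

## 2 Mathematical framework

Let $V_n=\{-n,\dots,n\}$ and $N=2n+1$, with indices taken modulo $N$. The membrane potentials satisfy

$$U^j_{t+1}=\gamma U^j_t+\sum_{i\in V_n}J_{ji}f(U^i_t)+\theta^j+\sigma\xi^j_{t+1},\qquad j\in V_n,\ t\ge0. \tag{1}$$

As in [7], $f$ is an increasing Lipschitz bijection from $\mathbb R$ onto $]0,1[$ and $\gamma\in[0,1)$. We assume $\sigma>0$. The $\xi^j_t$ are standard Gaussians, the currents $\theta^j$ have law $\mathcal N(\bar\theta,\theta^2)$, and all of these are independent. The weights are jointly Gaussian and independent of them, with

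$$\mathbb E J_{ij}=\bar J/N,\qquad \operatorname{Cov}(J_{ij},J_{i+k,j+l})=\Lambda(k,l)/N .$$

We call $\Lambda:\mathbb Z^2\to\mathbb R$ *admissible* if it is positive definite and finitely supported. The parameters $f,\gamma,\sigma,\bar\theta,\theta,\bar J$ are fixed throughout, and only $\Lambda$ is at our disposal.

Suppose the $U_0^j$ are i.i.d. with law $\mu_I$. By [7, Sections 3 and 4], on every finite time interval the process-level empirical measure converges almost surely to a law $\mu_e$. It is the law of the field $(U^j_t)_{j\in\mathbb Z}$ defined by

$$U^j_{t+1}=\gamma U^j_t+G^j_t+\theta^j+\sigma\xi^j_{t+1}, \tag{2}$$

where $G$ is Gaussian, independent of the initial conditions, the currents and the noise, and

$$\mathbb EG^j_t=\bar J\,\mathbb Ef(U^0_t),\qquad \operatorname{Cov}(G^j_s,G^{j+k}_t)=\sum_l\Lambda(k,l)\,\mathbb E\big[f(U^0_s)f(U^l_t)\big].$$

These relations define $\mu_e$ for all times, by induction.

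On $\mathbb R^{V_n}$ we use the scalar product $\langle u,v\rangle=N^{-1}\sum_ju^jv^j$, its norm $\|\cdot\|$, and the associated operator norm. We write $\tau$ for the shift, $(\tau u)^j=u^{j+1}$, and $\Pi$ for the orthogonal projection onto the constants. The transpose of $A$ is $A^\dagger$.

**Definition 2.1.** Let $\mathcal C_m\subset\mathbb R^m$ be the compact convex set of vectors $(\varrho(1),\dots,\varrho(m))$, where $\varrho$ is a real positive definite sequence with $\varrho(0)=1$. We equip it with the supremum norm $|\cdot|$. The correlation vectors of the limit law and of the finite network are the elements of $\mathcal C_m$ given by

$$X_t=\big(\operatorname{Corr}_{\mu_e}(U^0_t,U^k_t)\big)_{1\le k\le m},\qquad \hat X_t=\big(\hat C_t(k)/\hat C_t(0)\big)_{1\le k\le m},$$

where $\hat C_t(k)=\langle(1-\Pi)U_t,\tau^k(1-\Pi)U_t\rangle$. For $\Phi:\mathcal C_m\to\mathcal C_m$ we set

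$$\Phi_\gamma(x)=\gamma^2x+(1-\gamma^2)\Phi(x).$$

*Remark 1.* For $\gamma=0$, the map $\Phi_\gamma$ is an arbitrary self-map of $\mathcal C_m$. For $\gamma>0$, let $r=(1-\gamma^2)/4m$. Every continuous self-map $\Psi$ of $[-r,r]^m$ is the restriction of some $\Phi_\gamma$ with $\Phi$ continuous. Indeed, $(\Psi(x)-\gamma^2x)/(1-\gamma^2)$ lies in $[-1/2m,1/2m]^m$. This cube is contained in $\mathcal C_m$, because $1+2\sum_k x_k\cos k\omega\ge0$ on it. It remains to compose with the projection onto $[-r,r]^m$.

## 3 Universality of the limit law

**Theorem 3.1.** *Let $m\ge1$, let $\Phi:\mathcal C_m\to\mathcal C_m$ be continuous, and let $\varepsilon>0$. There exist an admissible $\Lambda$ and $g>0$ such that, for every $\mu_I$ with finite variance and all sufficiently large $t$,*

$$|X_{t+1}-\Phi_\gamma(X_t)|\le\varepsilon, \tag{3}$$

$$\Big|g^{-2}\operatorname{Cov}_{\mu_e}(U^0_t,U^0_{t+i})-\frac{\gamma^i}{1-\gamma^2}\Big|\le\varepsilon\qquad(0\le i\le1/\varepsilon). \tag{4}$$

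By (4), a single neuron has nearly the covariance of a fixed autoregressive process, up to scale, whatever $\Phi$ is.

We build $\Lambda$ as a sum of products $r_a(k)s_a(l)$, which we call channels. Channel $a$ measures the energy of $f(U_t)$ in the frequency bands of $s_a$. It returns a Gaussian field with correlation $r_a$ and variance proportional to that energy. Channels $b=1,\dots,d$ store the state. Channel $0$, the *carrier*, amplifies the noise. From now on $a$ ranges over $\{0,\dots,d\}$ and $b$ over $\{1,\dots,d\}$.

Fix an envelope $\Delta=h*h$, where $h\ge0$ is smooth, even, supported in $[-\frac12,\frac12]$, and $\int h^2=1$. Then $\Delta$ is smooth, even and positive definite, with $0\le\Delta\le\Delta(0)=1$ and $\int\Delta\le1$.

Multiplying a correlation sequence by a dilate of $\Delta$ shows that finitely supported sequences give a dense subset of $\mathcal C_m$. We can therefore choose finitely supported correlation sequences $\varrho_b$, with associated points $x_b\in\mathcal C_m$, and a continuous partition of unity $(\chi_b)$ on $\mathcal C_m$, such that

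$$\Big|\sum_b\chi_b(x)x_b-x\Big|\le\varepsilon/4\qquad(x\in\mathcal C_m). \tag{5}$$

Let $\mathcal P$ be the simplex of probability vectors $p=(p_0,\dots,p_d)$. Put $\bar x(p)=\sum_bp_bx_b\in\mathcal C_m$ and $\phi_b(p)=\chi_b(\Phi(\bar x(p)))$.

For an odd integer $D$, let $\mathcal I$ be the set of multi-indices $\nu=(\nu_0,\dots,\nu_d)$ with sum $D$ and with $\nu_0$ odd. Define

$$\beta_b(z)=2\sum_{\nu\in\mathcal I}\binom D\nu\phi_b(\nu/D)\,z^\nu,\qquad z\in\mathbb R^{d+1}.$$

These are Bernstein polynomials, made odd in the carrier. This parity is what will make finite networks forget their microscopic state in Section 4.

**Lemma 3.2.** *We have $\sum_b|\beta_b(z)|\le2|z|_1^D$ for all $z$, and $\sum_b\beta_b(p)=1-(1-2p_0)^D$ on $\mathcal P$. For each $\delta>0$, $\beta_b\to\phi_b$ uniformly on $\{p\in\mathcal P:\delta\le p_0\le1/2\}$ as $D\to\infty$.*

**Proof.** The first bound follows from $\sum_b\phi_b=1$. If $\nu$ is multinomial with parameters $(D,p)$, then

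$$\beta_b(p)=\mathbb E\big[(1-(-1)^{\nu_0})\phi_b(\nu/D)\big],\qquad \mathbb E(-1)^{\nu_0}=(1-2p_0)^D. \tag{6}$$

The other two claims follow from (6) and the law of large numbers. ∎

Let $P_0,\dots,P_d$ be distinct odd primes and $P$ their product. Set $\omega_0=\pi/P_0$ and $\omega_b=2\pi/P_b$, and

$$\varrho^P_b(k)=\sum_{i\in\mathbb Z}\varrho_b(k+iP),\qquad \varrho_0^P(k)=\cos(\pi k/P)\,\mathbf 1_{P\mathbb Z}(k).$$

We take $P>m$ so large that $\varrho_b^P=\varrho_b$ on $\{0,\dots,m\}$. Write $\mathsf A(y)=\frac1{2\pi}\arcsin y=\sum_i\mathsf a_iy^i$, and note that $\mathsf a_D>0$. For $\kappa\in\,]0,\frac12[$ define

$$r^\circ_a(k)=(1-\kappa)\varrho_a^P(k)+\kappa\cos\omega_ak,\qquad s^\circ_b(l)=2\lambda\sum_{\nu\in\mathcal I}\phi_b(\nu/D)\prod_a\cos(\nu_a\omega_al),$$

where $\lambda^{-1}=\mathsf a_D(\kappa/2)^D\int\Delta^{D+1}$. These sequences are even and positive definite, and $r_a^\circ(0)=1$. A shift by $P$ preserves each $r_b^\circ$. It changes the sign of $r_0^\circ$ and of each $s_b^\circ$.

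Finally, for $\eta\in\,]0,1[$, $g\ge1$ and an integer $L>2P$, set

$$r_a(k)=\Delta(k/L)\,r^\circ_a(k),\qquad s_b(l)=L^{-1}\Delta(l/L)\,s_b^\circ(l),\qquad s_0(l)=\eta g\,(2\delta_l-\delta_{l-2P}-\delta_{l+2P}),$$

where $\delta_l=\mathbf 1_{l=0}$, and

$$\Lambda(k,l)=g^2\sum_ar_a(k)s_a(l). \tag{7}$$

This $\Lambda$ is admissible. The sums $\sum_l|s_a(l)|$ are bounded uniformly in $L$, and $\sum_ls_a(l)\to0$ as $L\to\infty$. The parameters will be chosen in the order $\eta,\ D,\ \kappa,\ (P_a),\ g,\ L$.

For a continuous function $F$, put

$$\mathcal L_b[F](z)=\frac1{2P}\sum_{l=1}^{2P}s_b^\circ(l)\int\Delta(y)\,F\Big(\Delta(y)\sum_az_ar_a^\circ(l)\Big)\,dy .$$

The change of sign of $s_b^\circ$ gives $\mathcal L_b[1]=0$.

**Lemma 3.3.** *For fixed $D$,*

$$\lim_{\kappa\to0}\ \limsup_{\min_aP_a\to\infty}\ \sup_{|z|_1\le1}\big|\mathcal L_b[\mathsf A](z)-\beta_b(z)\big|=0 .$$

**Proof.** The $\varrho_a^P$ vanish outside a bounded number of residues modulo $2P$, and $s_b^\circ$ is bounded uniformly in $P$. We may thus replace $r_a^\circ(l)$ by $\kappa\cos\omega_al$, at a cost $O(1/P)$.

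By the Chinese remainder theorem, $(\omega_al)_a$ runs through a product grid of the torus whose mesh tends to $0$. Hence $\mathcal L_b[\mathsf A](z)$ converges uniformly to

$$2\lambda\sum_{\nu\in\mathcal I}\phi_b(\nu/D)\int\Delta(y)\,\mathbb E\Big[\prod_a\cos(\nu_a\vartheta_a)\ \mathsf A\Big(\kappa\Delta(y)\sum_az_a\cos\vartheta_a\Big)\Big]dy,$$

where the $\vartheta_a$ are independent uniform angles.

Now expand $\mathsf A$. The quantity $\mathbb E[\prod_a\cos(\nu_a\vartheta_a)(\sum_az_a\cos\vartheta_a)^i]$ vanishes for $i<D$, and equals $2^{-D}\binom D\nu z^\nu$ for $i=D$. The term of degree $D$ is therefore $\beta_b(z)$. The remainder is $O(\lambda\kappa^{D+2})=O(\kappa^2)$. ∎

Let $I$ be $\mathbb Z$ or a half-line of integers. Given bounded covariance kernels $K_a$ on $I\times I$, extended by zero, we write

$$E_a(s,t)=\sum_{i,j\ge0}\gamma^{i+j}K_a(s-i,t-j),\qquad v_t=\sum_aE_a(t,t).$$

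The Gaussian fields that occur below have the form

$$\mathbb E\,\mathcal U^j_t=c_t,\qquad\operatorname{Cov}(\mathcal U^j_s,\mathcal U^{j+k}_t)=w(s,t)\delta_k+g^2\sum_ar_a(k)E_a(s,t), \tag{8}$$

with $|c_t|\le c_*:=(|\bar\theta|+|\bar J|)/(1-\gamma)$. The next definition describes their limits as $L\to\infty$.

**Definition 3.4.** Let $I=\mathbb Z$ or $\mathbb N$. Let $W_t=\sum_{i\in I,\,i\le t}\gamma^{t-i}(\sigma\xi_i+\theta\xi_*)$, with independent standard Gaussians $\xi_i,\xi_*$, and let $W'$ be an independent copy. A *reduced solution* consists of numbers $|c_t|\le c_*$ and bounded covariance kernels $K_a$ such that, for $s,t\in I$,

$$K_0(s+1,t+1)=\eta g\,\mathbb E[Y_sY_t],\qquad K_b(s+1,t+1)=\mathcal L_b[F_{st}]\big((E_a(s,t))_a\big).$$

Here

$$Y_t=f(c_t+gH_t+W_t)-f(c_t+gH_t+W'_t),$$

$$F_{st}(y)=\mathbb E\big[f(c_s+gZ+W_s)f(c_t+gZ'+W'_t)\big].$$

The process $H$ is centred Gaussian with covariance $\sum_aE_a$. The pair $(Z,Z')$ is centred Gaussian with variances $v_s,v_t$ and covariance $y$. Both are independent of $(W,W')$. When $I=\mathbb N$ we also require that, for some $x\in\mathcal C_m$,

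$$K_0(0,0)=\eta,\qquad K_b(0,0)=\frac{\chi_b(x)}{1-\gamma^2},\qquad K_a(0,t)=0\quad(t\ge1). \tag{9}$$

We set $C_{st}(k)=\mathbb E[W_sW_t]\delta_k+g^2\sum_ar_a^\circ(k)E_a(s,t)$ and $X^\circ_t=(C_{tt}(k)/C_{tt}(0))_{1\le k\le m}$.

**Proposition 3.5.** *One can choose $\eta,D,\kappa,(P_a),g$ so that every reduced solution satisfies, for all $s,t\in I$,*

$$|X^\circ_{t+1}-\Phi_\gamma(X^\circ_t)|\le\frac\varepsilon2,\qquad\Big|g^{-2}C_{st}(0)-\frac{\gamma^{|s-t|}}{1-\gamma^2}\Big|\le\frac\varepsilon2,$$

*and also $|X_0^\circ-x|\le\varepsilon/2$ when $I=\mathbb N$.*

**Proof.** In this proof, $C_0$ and the constants in $O(\cdot)$ depend only on $f,\gamma,\sigma,\bar\theta,\theta,\bar J$.

*Step 1: the carrier.* We have $|Y_t|\le1$ and $\int|f(y+w)-f(y+w')|\,dy=|w-w'|$. Bounding the density of $gH_t$ by its maximum gives

$$K_0(t+1,t+1)\le C_0\eta\,v_t^{-1/2}. \tag{10}$$

The kernel $E_0$ is the covariance of the process $\Xi_t=\sqrt{\eta g}\sum_{i\in I,\,i<t}\gamma^{t-1-i}Y_i$. When $I=\mathbb N$, one adds $\gamma^t$ times an independent centred variable of variance $\eta$.

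Fix $t$, and let $\mathcal F$ be generated by all the underlying variables except $\xi_t,\xi_t'$. Put

$$\iota_t=\mathbb E\operatorname{Var}(\Xi_{t+1}\mid\mathcal F)=\eta g\,\mathbb E\operatorname{Var}(Y_t\mid\mathcal F).$$

The function $y\mapsto\operatorname{Var}f(y+\sigma\xi)$ is continuous and positive. The variable $gH_t+W_t-\sigma\xi_t$ lies in $[-1,1]$ with probability at least $1/(C_0g\sqrt{1+v_t})$. Therefore

$$E_0(t+1,t+1)\ge\iota_t\ge\frac{\eta}{C_0\sqrt{1+v_t}}. \tag{11}$$

For $s\le t$, the variable $\Xi_s$ is $\mathcal F$-measurable. Hence $E_0(s,t+1)^2\le E_0(s,s)(E_0(t+1,t+1)-\iota_t)$. Put $z(s,t)=(E_a(s,t))_a/\sqrt{v_sv_t}$. The Cauchy–Schwarz inequality then gives

$$p(t):=z(t,t)\in\mathcal P,\qquad |z(s,t+1)|_1^2\le1-\iota_t/v_{t+1}\quad(s\le t). \tag{12}$$

*Step 2: the amplitude.* Suppose that $\sum_bK_b(t,t)\le A$ for all $t\in I$, and let $\bar v=\sup_tv_t$, which is finite. By (9) and (11), $\inf_tv_t\ge\eta/(C_0\sqrt{1+\bar v})$. By (9) and (10),

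$$K_0(t,t)\le C_0\eta^{1/2}(1+\bar v)^{1/4}.$$

Since $\bar v\le(1-\gamma)^{-2}\sup_t\sum_aK_a(t,t)$, we get $\bar v\le C_0(A+(1+\bar v)^{1/4})$. It follows that

$$\eta/C(A)\le v_t\le C(A), \tag{13}$$

where $C(A)$ depends only on $A$ and the fixed parameters.

We first use (13) with $A=(1-\gamma^2)^{-1}+\sum_b\max|s_b^\circ|$, which does not depend on $g$. Thus $g^2v_t\to\infty$ as $g\to\infty$, uniformly over reduced solutions. Consequently

$$F_{st}(y)-\mathbb P(Z>0,Z'>0)\to0$$

uniformly. By Sheppard's formula, this probability equals $\frac14+\mathsf A(y/\sqrt{v_sv_t})$. Given $\eta$ and $D$, Lemma 3.3 therefore lets us choose $\kappa\le\eta$, then $(P_a)$, then $g\ge1/\eta$, so that

$$\sum_b\big|K_b(s+1,t+1)-\beta_b(z(s,t))\big|\le\eta\qquad(s,t\in I). \tag{14}$$

By (14) and Lemma 3.2, we may now repeat the argument with $A=3/(1-\gamma^2)$. This gives bounds that no longer depend on $D$:

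$$v_t\le C_0,\qquad\iota_t\ge\eta/C_0,\qquad\eta/C_0\le E_0(t,t)\le C_0\sqrt\eta . \tag{15}$$

*Step 3: different times decouple.* By (12) and (15), $|z(s,t)|_1\le1-\eta/C_0$ for $s\ne t$, and $p_0(t)\ge\eta/C_0$. Choose $D$ so large that $2(1-\eta/C_0)^D\le\eta$, and that $\sum_b|\beta_b-\phi_b|\le\eta$ on $\{\eta/C_0\le p_0\le\frac12\}$.

Then (9), (14) and Lemma 3.2 give $\sum_b|K_b(s,t)|\le2\eta$ for $s\ne t$. Hence

$$\sum_b\Big|E_b(s,t)-\sum_{i\le\min(s,t)}\gamma^{s+t-2i}K_b(i,i)\Big|=O(\eta). \tag{16}$$

*Step 4: equal times.* Since $D$ is odd, $\sum_b\beta_b(p(t))=1-(1-2p_0(t))^D\ge1-\eta$. For small $\eta$, (9), (14) and (16) then give $v_t\ge\frac12$. So $p_0(t)=O(\sqrt\eta)\le\frac12$, and

$$\sum_b|K_b(t+1,t+1)-\phi_b(p(t))|\le2\eta .$$

Insert this in (16), and use (9), (15) and $\sum_b\phi_b=1$. We obtain

$$\sum_aE_a(s,t)=\frac{\gamma^{|s-t|}}{1-\gamma^2}+O(\sqrt\eta),$$

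$$\sum_b\big|E_b(t+1,t+1)-\gamma^2E_b(t,t)-\phi_b(p(t))\big|=O(\eta).$$

Dividing by $v_t=(1-\gamma^2)^{-1}+O(\sqrt\eta)$ yields

$$\bar x(p(t+1))=\gamma^2\bar x(p(t))+(1-\gamma^2)\sum_b\phi_b(p(t))\,x_b+O(\sqrt\eta).$$

By (5), the last sum is within $\varepsilon/4$ of $\Phi(\bar x(p(t)))$. Moreover $X_t^\circ=\bar x(p(t))+O(\kappa+g^{-2})$. When $I=\mathbb N$, (5) and (9) give $|\bar x(p(0))-x|\le\varepsilon/4+\eta$. As $\Phi$ is uniformly continuous, all the claims hold if $\eta$ was chosen small enough. ∎

We fix these parameters, so that only $L$ remains free.

**Lemma 3.6.** *Along a sequence $L\to\infty$, let $\mathcal U^L$ be Gaussian fields of the form (8), with uniformly bounded kernels $K_a^L$. Suppose that either their initial times tend to $-\infty$, in which case $I=\mathbb Z$, or they start at time $0$ and satisfy (9), in which case $I=\mathbb N$. Suppose also that, for all fixed $s,t\in I$, we have $w^L(s,t)\to\mathbb E[W_sW_t]$ and*

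$$K^L_a(s+1,t+1)-\sum_ls_a(l)\,\mathbb E\big[f(\mathcal U^{L,0}_s)f(\mathcal U^{L,l}_t)\big]\to0. \tag{17}$$

*Then, along a subsequence, the covariances of $\mathcal U^L$ converge pointwise to the covariances $C_{st}(k)$ of a reduced solution.*

**Proof.** Extract a subsequence along which all the $c_t^L$ and $K_a^L(s,t)$ converge, as well as the points $x$ in (9). The $E_a^L$ converge by dominated convergence. The expectation in (17) is a uniformly continuous function of the mean and covariance of the pair, as long as these stay bounded.

For $a=0$, we use that every $r_{a'}(2P)$ tends to $1$. The sum in (17) then tends to $\eta g\,\mathbb E[Y_sY_t]$.

For $a=b$, the term $l=0$ is $O(1/L)$. In each residue class modulo $2P$, the other terms form a Riemann sum in $y=l/L$. Their total converges to $\mathcal L_b[F_{st}]((E_a(s,t))_a)$. ∎

**Proof of Theorem 3.1.** Under $\mu_e$ we have $U^j_t=\gamma^tU^j_0+\mathcal U^j_t$, where $\mathcal U$ is independent of $U_0$ and has the form (8). Its kernels are given by $K_a(0,\cdot)=0$ and

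$$K_a(s+1,t+1)=\sum_ls_a(l)\,\mathbb E[f(U^0_s)f(U^l_t)].$$

They are covariance kernels because $s_a$ is even and positive definite. They are bounded uniformly in $L$.

We claim that the theorem holds for all large $L$. Otherwise, along a sequence $L\to\infty$, there are initial laws for which (3) or (4) fails at arbitrarily large times. Pick such a time $t_L>L$ with $\gamma^{t_L-L}\|U_0^0\|_{L^2}\le1/L$, and make it the origin of time. The contribution of $U_0$ vanishes in the limit, so Lemma 3.6 applies with $I=\mathbb Z$. The resulting reduced solution contradicts Proposition 3.5. ∎

Uniform approximation alone does not give sensitive dependence on initial conditions. For that we need to control derivatives.

Assume $\gamma=\bar J=0$, and let $\Lambda$ have the form (7). Consider the Gaussian fields on $\mathbb Z$ with mean $\bar\theta$ and covariance $(\sigma^2+\theta^2)\delta_k+g^2\sum_ae_ar_a(k)$. One step of (2) preserves this family and acts on it by $e\mapsto\mathcal R(e)$, where

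$$\mathcal R_a(e)=\sum_ls_a(l)\,\mathbb E_e[f(U^0)f(U^l)].$$

**Theorem 3.7.** *Assume $\gamma=\bar J=0$. There exist an admissible $\Lambda$ of the form (7), with $d=3$, a non-empty compact set $\mathcal K\subset\,]0,\infty[^4$ and $c>0$ such that $\mathcal R$ maps $\mathcal K$ into its interior and*

$$\|\nabla\mathcal R^t(e)\|\ge c\,(3/2)^t\qquad(e\in\mathcal K,\ t\ge0).$$

**Proof.** Take $m=2$ and identify $\mathbb R^2$ with $\mathbb C$. In this proof $|\cdot|$ is the Euclidean norm. Let $x_b=\frac14e^{2\pi ib/3}$, which comes from a correlation sequence supported in $\{-2,\dots,2\}$. Let $\Phi$ be smooth, with $|\Phi|\le\frac1{10}$ and

$$\Phi(x)=\tfrac1{10}(x/|x|)^2\quad\text{for }|x|\ge\tfrac1{40}.$$

In the definition of $\phi_b$, take for $\chi_b$ the barycentric coordinates relative to $x_1,x_2,x_3$. Then $\phi_b$ is smooth and $\phi_b\ge\frac1{15}$.

Let successively $L\to\infty$, $g\to\infty$, $\min_aP_a\to\infty$ and $\kappa\to0$. The computations above show that $\mathcal R_b(e)\to\beta_b(e/|e|_1)$ on the positive orthant. We check that each limit holds locally in $C^1$.

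For $l\ne0$, the variables $U^0\pm U^l$ are independent, with variances $2(\sigma^2+\theta^2)+2g^2\sum_ae_a(1\pm r_a(l))$. A Gaussian density with complex variance $v$ has $L^1$ norm $(\cos\arg v)^{-1/2}$. Hence $\mathbb E_e[f(U^0)f(U^l)]$ extends holomorphically to the domain $\{\max_a|\arg e_a|<\pi/4\}$, where it is bounded by $\sqrt2$. The same is true for $l=0$. The sums $\sum_l|s_b(l)|$ are bounded uniformly in $L$, $g$ and $P$, so Vitali's theorem applies to the first three limits. The fourth is the power series expansion in Lemma 3.3.

Next, $\beta_b\to\phi_b$ in $C^1$ on compact subsets of the interior of $\mathcal P$ as $D\to\infty$. Indeed, differentiating (6) in a tangent direction $u$ multiplies the integrand by $\sum_au_a(\nu_a-Dp_a)/p_a$. Replace $\phi_b(\nu/D)$ by its first-order expansion at $p$, at a cost $O(D^{-1/2})$. The part containing $(-1)^{\nu_0}$ is then $O(D^2|1-2p_0|^{D-2})$, and the other part equals $\nabla\phi_b(p)\cdot u$.

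For the carrier, Vitali's theorem shows that, as $L\to\infty$, $\mathcal R_0$ converges locally in $C^1$ to

$$\eta\,(2\pi|e|_1)^{-1/2}\int2\operatorname{Var}f(\bar\theta+y+W_0)\,\exp\Big(-\frac{y^2}{2g^2|e|_1}\Big)dy .$$

The variance is positive and integrable in $y$, as in Step 1 of Proposition 3.5. As $g\to\infty$, this expression converges locally in $C^1$ to $\eta c_f|e|_1^{-1/2}$, for a constant $c_f>0$.

Define

$$\mathcal K=\Big\{e:\ \tfrac12c_f\eta\le e_0\le2c_f\eta,\ \ e_b\ge\tfrac1{20},\ \ \tfrac12\le|e|_1\le2,\ \ |\bar x(e/|e|_1)|\ge\tfrac1{20}\Big\}.$$

For fixed small $\eta$, we can make $\mathcal R$ arbitrarily close in $C^1(\mathcal K)$ to the map $e\mapsto(\eta c_f|e|_1^{-1/2},\phi(e/|e|_1))$. Then $\mathcal R$ maps $\mathcal K$ into its interior, and it is within $O(\eta)$ in $C^1$ of $\mathcal R^*(e)=(0,\phi(e/|e|_1))$.

Let $\Theta(e)=\arg\bar x(e/|e|_1)$. Near $\mathcal K$, the map $\mathcal R^*$ depends only on $\Theta$, and $\Theta\circ\mathcal R^*=2\Theta$. So there is $C\ge1$, independent of $\eta$, such that

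$$|d\Theta(\nabla\mathcal R\,u)|\ge2|d\Theta(u)|-C\eta|u|,\qquad|\nabla\mathcal R\,u|\le C|d\Theta(u)|+C\eta|u| .$$

Enlarge $C$ so that the cone $\{|u|\le C|d\Theta(u)|\}$ is non-trivial at every point of $\mathcal K$. If $C^2\eta\le\frac12$, this field of cones is invariant, and on it $|d\Theta(u)|$ grows by a factor of at least $3/2$ at each step. ∎

## 4 Quenched results for finite networks

In this section $\theta=0$. We write $\mathbb P^J$ and $\mathbb E^J$ for probability and expectation with the weights frozen.

**Theorem 4.1.** *Assume $\theta=0$, and let $m,\Phi,\varepsilon$ be as in Theorem 3.1. The covariance $\Lambda$ of that theorem can be chosen so that the following holds, for some $c,t_0>0$ and all large $n$, with probability at least $1-e^{-cN}$ over the weights.*

*(i) For every initial state $u\in\mathbb R^{V_n}$ and every $t\ge t_0\log(e+\|u\|)$,*

$$\mathbb P^J\big(|\hat X_{t+1}-\Phi_\gamma(\hat X_t)|>\varepsilon\big)\le e^{-cN}. \tag{18}$$

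*(ii) For every $x\in\mathcal C_m$ there is a shift-invariant Gaussian initial law $\mu_x$, not depending on $J$, under which $\mathbb P^J(|\hat X_0-x|>\varepsilon)\le e^{-cN}$ and (18) holds for all $t\ge0$.*

There is no upper bound on $t$ in (18). By a union bound, the relation holds at $e^{cN/2}$ consecutive steps with probability at least $1-e^{-cN/2}$.

The difficulty is that, at late times, the state is correlated with the weights. We show that the fluctuations due to the noise are Gaussian whatever the initial state (Lemma 4.3). We then show that the channels flatten the mean (Lemma 4.4).

Let $R_a$ and $S_a$ be the non-negative square roots of $\sum_kr_a(k)\tau^k$ and $\sum_ls_a(l)\tau^l$. For $n\ge L$ we realize the weights as

$$J=\bar J\,\Pi+\sum_aJ_a,\qquad J_a=gR_aZ_aS_a,$$

where the $Z_a$ are independent matrices with i.i.d. $\mathcal N(0,1/N)$ entries. We define $\mu_x$ as the law of

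$$\sigma\xi_0+g\sum_aK_a(0,0)^{1/2}R_a\zeta_a,$$

where $\xi_0$ and the $\zeta_a$ are independent standard Gaussian vectors and $K_a(0,0)$ is given by (9).

Put $T=\tau^P$. For a matrix $Y$, let $[Y]_k=N^{-1}\sum_jY_{j,j+k}$. Let $\mathcal W_{p,q}$ be the set of *words*

$$A_0JA_1\cdots JA_p\,\tau^h\,J^\dagger A_{p+1}\cdots J^\dagger A_{p+q},$$

where $|h|\le L$ and the $A_i$ are arbitrary diagonal matrices with entries in $[-1,1]$.

**Lemma 4.2.** *For each $L$ there are $c>0$ and events $\Omega_n$, of probability at least $1-e^{-cN}$ for large $n$, on which $\max_a\|Z_a\|\le3$ and the following hold.*

*(a) With $C$ independent of $L$ and $n$, and for all vectors $y$,*

$$\|J_0y\|\le CL^{1/2}\|(1-T^2)y\|,\qquad\|(1-T^2)J_0y\|\le CL^{-1/2}\|(1-T^2)y\|,$$

$$\|J_b\|\le C,\qquad\|(1-T)J_b\|+\|J_b(1+T)\|\le C/L .$$

*(b) For fixed $p,q,k$, as $n\to\infty$, uniformly on $\Omega_n$ and in $Y\in\mathcal W_{p,q}$,*

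$$\frac1N\sum_j|Y_{j,j+k}|\to0\quad\text{if }p\ne q, \tag{19}$$

$$\frac1N\sum_j\Big|(JYJ^\dagger)_{j,j+k}-\sum_l\Lambda(k,l)[Y]_l\Big|\to0 . \tag{20}$$

**Proof.** (a) By Poisson summation, the Fourier series of $\Delta(\cdot/L)$ lies between $0$ and $CL/(1+L^2\omega^2)$ on $[-\pi,\pi]$. The Fourier series of $r_a$ and of $Ls_b$ are positive combinations of its translates. These are centred at frequencies where $e^{iP\omega}=1$ for $r_b$, and where $e^{iP\omega}=-1$ for $r_0$ and $s_b$. Thus

$$\|R_a\|\le CL^{1/2},\qquad\|(1+T)R_0\|+\|(1-T)R_b\|\le CL^{-1/2},$$

$$\|S_b\|\le C,\qquad\|S_b(1+T)\|\le C/L.$$

Since $\|S_0y\|=\sqrt{\eta g}\,\|(1-T^2)y\|$, the bounds on $J_0$ hold as soon as $\|Z_0\|\le3$.

For $J_b$, let $\|A\|_2^2=[AA^\dagger]_0$. As $1-\Delta(P/L)=O(L^{-2})$, we have

$$\|R_b\|_2=1,\quad\|(1-T)R_b\|_2\le C/L,\quad\|S_b\|_2\le CL^{-1/2},\quad\|S_b(1+T)\|_2\le CL^{-3/2}.$$

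The Chevet–Gordon inequality [11] states that $\mathbb E\|AZ_aB\|\le\|A\|\|B\|_2+\|A\|_2\|B\|$. It gives the bounds on $J_b$ in expectation, as well as $\mathbb E\|Z_a\|\le2$. Gaussian concentration then gives (a) and $\|Z_a\|\le3$ outside an event of probability $e^{-cN}$.

(b) The left-hand sides of (19) and (20) are the maxima of

$$[AY]_k\qquad\text{and}\qquad[AJYJ^\dagger]_k-[A]_0\sum_l\Lambda(k,l)[Y]_l \tag{21}$$

over diagonal matrices $A$ with entries in $[-1,1]$. The rank-one term $\bar J\Pi$ changes these quantities by $O(1/N)$, so we may assume $\bar J=0$.

First let all the diagonal matrices be deterministic. The estimates below are uniform in them. The moments of $\|J\|$ are bounded, so by the Poincaré inequality each bracket has variance $O(N^{-2})$. Gaussian integration by parts, as in the usual Schwinger–Dyson equations [2], gives for a word $H$

$$\mathbb E[AJH]_k=\sum_{H=H_1J^\dagger H_2}\ \sum_{k',l}\Lambda(k',l)\,\mathbb E\Big([H_1]_l\,[A^{(k')}H_2]_{k-k'}\Big)+O(1/N). \tag{22}$$

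Here $A^{(k')}$ is the diagonal matrix with entries $A_{j-k',j-k'}$. The error comes from the factorizations $H=H_1JH_2$. Each of these contributes terms of size at most

$$N^{-2}\sum_{i,j}|(H_1)_{i,j+k'}(H_2)_{i+l,j+k}|\le\|H_1\|\|H_2\|/N .$$

Call a word unbalanced if $p\ne q$. We show by induction on $p+q$ that its brackets tend to $0$ in $L^2$. After transposing if necessary, we may assume $p\ge1$ and apply (22). In each term, $H_1$ or $H_2$ is a shorter unbalanced word. This proves the claim.

Now apply (22) with $H=YJ^\dagger$. Every factor $J$ precedes every factor $J^\dagger$, so $H_2$ is unbalanced unless the last $J^\dagger$ is selected. That term equals $[A]_0\sum_l\Lambda(k,l)\mathbb E[Y]_l$. Hence the second quantity in (21) also tends to $0$ in probability.

It remains to make the convergence uniform over the diagonal matrices. On the convex set $\{\max_a\|Z_a\|\le3\}$, the quantities (21) are $O(1/N)$-Lipschitz functions of the standard Gaussian entries of the $\sqrt NZ_a$. Apply Gaussian concentration about the median to Lipschitz extensions of them. For large $n$, the probability of lying in this set with a value of modulus greater than $\delta$ is at most $2e^{-c\delta^2N^2}$.

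On the same set, the quantities (21) are $O(1)$-Lipschitz in the diagonal matrices for the operator norm. These matrices have a $\delta$-net of cardinality $e^{O(N)}$, so a union bound applies. We obtain $\Omega_n$ by letting $\delta\to0$, and the bound on $p,q,|k|$ tend to infinity, slowly enough with $n$. ∎

In the next two lemmas $L$ is fixed. We consider any sequence $n\to\infty$ of weights in $\Omega_n$, with initial conditions that are either deterministic or of the form $\mu_x$. Put

$$\bar U_t=\mathbb E^JU_t,\qquad y_t=\mathbb E^Jf(U_t),\qquad M_{st}(l)=\frac1N\sum_j\operatorname{Cov}^J\big(f(U^j_s),f(U^{j+l}_t)\big),$$

$$K_a(s+1,t+1)=\sum_ls_a(l)M_{st}(l)=\mathbb E^J\big\langle S_a(f(U_s)-y_s),S_a(f(U_t)-y_t)\big\rangle. \tag{23}$$

For a deterministic start, let $K_a(0,\cdot)=0$, and let $w$ be the covariance of $\sigma\sum_{i=1}^t\gamma^{t-i}\xi_i^0$. For $\mu_x$, define $K_a(0,\cdot)$ by (9) and start this sum at $i=0$. In both cases the $K_a$ are covariance kernels, bounded uniformly in $n$ and $L$. Let $\mathcal G$ be the centred Gaussian field on $\mathbb Z$ with covariance (8).

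**Lemma 4.3.** *Fix $s,t,k$. Let $d_j$ be the bounded Lipschitz distance between the law of $(U^j_s-\bar U^j_s,U^{j+k}_t-\bar U^{j+k}_t)$ under $\mathbb P^J$ and the law of $(\mathcal G^0_s,\mathcal G^k_t)$. Then*

$$\frac1N\sum_j\Big(d_j+\big|\operatorname{Cov}^J(U^j_s,U^{j+k}_t)-\mathbb E\,\mathcal G^0_s\mathcal G^k_t\big|\Big)\to0 .$$

**Proof.** Replacing $f$ by a mollification at uniform distance $\delta$ changes $U_t$ by $O(\delta)$ in the norm $\|\cdot\|$, uniformly in $n$ and in the noise. Also $\mathbb E^J\|U_t-\bar U_t\|^2$ is bounded. We may therefore assume that $f''$ is bounded.

Let $\xi$ collect the standard Gaussian variables that drive the network up to time $\max(s,t)$. Let $\tilde\xi$ be an independent copy, and put $\xi_\alpha=\alpha\xi+\sqrt{1-\alpha^2}\,\tilde\xi$. We use the Gaussian covariance identity (see [5])

$$\operatorname{Cov}(F(\xi),G(\xi))=\int_0^1\mathbb E\big[\nabla F(\xi_\alpha)\cdot\nabla G(\xi)\big]\,d\alpha . \tag{24}$$

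Write $U_t=U_t^{\rm free}+\sum_{i<t}\gamma^{t-1-i}Jf(U_i)$, where $U^{\rm free}$ solves (1) with $J=0$. This process is affine in $\xi$. Its covariance matrices $\Sigma_{st}$ are linear combinations of the $\tau^h$ with $|h|\le L$.

By the chain rule, for any $\xi,\xi'$, the matrix

$$Y_{ii'}=\nabla(f(U_i))(\xi')\ \nabla(f(U_{i'}))(\xi)^\dagger$$

is a linear combination of boundedly many words, with bounded coefficients. The diagonal matrices in these words are built from the values $f'(U^j_\cdot)$. Moreover,

$$\nabla U_s(\xi')\,\nabla U_t(\xi)^\dagger=\Sigma_{st}+\sum_{i<s,\,i'<t}\gamma^{s+t-2-i-i'}JY_{ii'}J^\dagger+\text{cross terms}.$$

The cross terms are combinations of words in $\mathcal W_{p,0}$ and $\mathcal W_{0,p}$ with $p\ge1$.

Apply (19) and (20). On average over $j$, and uniformly in $\xi,\xi'$, the entry $(j,j+k)$ of this matrix differs in absolute value by $o(1)$ from

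$$[\Sigma_{st}]_k+\sum_{i<s,\,i'<t}\gamma^{s+t-2-i-i'}\sum_l\Lambda(k,l)[Y_{ii'}]_l. \tag{25}$$

Since $f''$ is bounded, $[Y_{ii'}]_l$ is an $O(N^{-1/2})$-Lipschitz function of $(\xi,\xi')$ for the Euclidean norm. For $\xi'=\xi_\alpha$, its variance is therefore $O(1/N)$. By (24), its mean integrated over $\alpha$ is $M_{ii'}(l)$. Substituting this value in (25) gives exactly $\mathbb E\,\mathcal G^0_s\mathcal G^k_t$. We have proved that

$$\frac1N\sum_j\mathbb E\Big|\int_0^1\nabla U^j_s(\xi_\alpha)\cdot\nabla U^{j+k}_t(\xi)\,d\alpha-\mathbb E\,\mathcal G^0_s\mathcal G^k_t\Big|\to0. \tag{26}$$

Together with (24), this gives the statement on covariances.

Now let $V=\lambda_1(U^j_s-\bar U^j_s)+\lambda_2(U^{j+k}_t-\bar U^{j+k}_t)$, and put $\Gamma=\int_0^1\nabla V(\xi_\alpha)\cdot\nabla V(\xi)\,d\alpha$. Let $v$ be the variance of $\lambda_1\mathcal G^0_s+\lambda_2\mathcal G^k_t$. By (24), the function $\psi(r)=\mathbb E^Je^{irV}$ satisfies $\psi'(r)=-r\,\mathbb E[\Gamma e^{irV}]$. Integrating the derivative of $\psi(r)e^{vr^2/2}$ gives

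$$|\psi(1)-e^{-v/2}|\le\mathbb E|\Gamma-v| .$$

By (26), applied to each pair of coordinates, the right-hand side tends to $0$ on average over $j$. Integrate this over $(\lambda_1,\lambda_2)$ against a Gaussian weight. The weighted $L^1$ distance between characteristic functions metrizes weak convergence, and the laws of $(\mathcal G_s^0,\mathcal G_t^k)$ stay in a compact set. Hence $N^{-1}\sum_jd_j\to0$. ∎

Define scalars, identified with constant vectors, by $c_0=0$ and $c_{t+1}=\gamma c_t+\bar\theta+\bar J\,\Pi y_t$. They satisfy $|c_t|\le c_*$. Put $\gamma_1=(1+\gamma)/2$.

**Lemma 4.4.** *There is $C$ such that, for all large $L$, if $\|\bar U_0\|\le\rho$ then for every $t$*

$$\limsup_{n\to\infty}\|\bar U_t-c_t\|\le CL^{-1/2}+C\rho L^{1/2}(1+t)^2\gamma_1^t .$$

**Proof.** Let $\bar f_t(u)=\mathbb Ef(u+\mathcal G^0_t)$. This function is the same for all neurons, and its Lipschitz constant is at most that of $f$. Lemma 4.3 gives $\|y_t-\bar f_t(\bar U_t)\|\to0$. Hence

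$$\|(1-T^i)y_t\|\le\operatorname{Lip}(f)\,\|(1-T^i)\bar U_t\|+o(1),\qquad i=1,2.$$

Let $\alpha_t,\alpha_t',\alpha_t''$ be the upper limits of $\|(1-T^2)\bar U_t\|$, $\|(1-T)\bar U_t\|$ and $\|\bar U_t-c_t\|$. We have $\bar U_{t+1}=\gamma\bar U_t+Jy_t+\bar\theta$ and $\|y_t\|\le1$. Lemma 4.2(a) therefore gives

$$\begin{aligned}
\alpha_{t+1}&\le(\gamma+CL^{-1/2})\alpha_t+C/L,\\
\alpha'_{t+1}&\le\gamma\alpha'_t+CL^{1/2}\alpha_t+C/L,\\
\alpha''_{t+1}&\le\gamma\alpha''_t+CL^{1/2}\alpha_t+C\alpha'_t+C/L .
\end{aligned}$$

The last line uses $2J_b=J_b(1-T)+J_b(1+T)$. For large $L$ we have $\gamma+CL^{-1/2}\le\gamma_1$, so $\alpha_t\le2\rho\gamma_1^t+C/L$. The second inequality then gives $\alpha_t'\le CL^{-1/2}+C\rho L^{1/2}(1+t)\gamma_1^t$, and the third gives the claim. ∎

**Proof of Theorem 4.1.** We work on $\Omega_n$.

*Reduction to bounded times.* From (1),

$$\|U_s\|\le\gamma^s\|U_0\|+\frac{\|J\|+|\bar\theta|}{1-\gamma}+\Big\|\sigma\sum_{i=1}^s\gamma^{s-i}\xi_i\Big\| .$$

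So there is $\rho_L$ such that $\mathbb P^J(\|U_s\|>\rho_L)\le e^{-N}$. This holds for every $s$ under $\mu_x$, and for every $s$ with $\gamma^s\|u\|\le1$ when $U_0=u$.

Choose $t_L\ge2L$ such that $\rho_LL(1+t)^2\gamma_1^t\le1$ for all $t\ge t_L-L$. By the Markov property at time $t-t_L$, it is enough to treat two cases:

- (A) $U_0=u$ with $\|u\|\le\rho_L$, and $t=t_L$;
- (B) $U_0$ has law $\mu_x$, and $t\le t_L$.

*Reduction to expectations.* Let $\bar X_t=(\mathbb E^J\hat C_t(k)/\mathbb E^J\hat C_t(0))_{1\le k\le m}$, which belongs to $\mathcal C_m$. The noise gives $\mathbb E^J\hat C_t(0)\ge\sigma^2/2$.

The quantity $4\hat C_t(k)$ is the difference of the squares of the norms $\|(1\pm\tau^k)(1-\Pi)U_t\|$. These norms have bounded means and are $O(N^{-1/2})$-Lipschitz in the Gaussian variables. So for each $\delta>0$, the probability that $|\hat X_t-\bar X_t|>\delta$ is exponentially small in $N$. This is uniform in cases (A) and (B), and it also holds at time $t+1$.

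Since $\Phi$ is uniformly continuous, it remains to prove the following. For large $L$ and then large $n$, uniformly in the weights and initial conditions,

$$|\bar X_{t+1}-\Phi_\gamma(\bar X_t)|\le\tfrac34\varepsilon\ \text{ in both cases},\qquad|\bar X_0-x|\le\tfrac34\varepsilon\ \text{ in case (B)}. \tag{27}$$

*Passage to the limit.* Suppose that (27) is false. Then, for arbitrarily large $L$, it fails at a fixed time $t'_L$ along some sequence $n\to\infty$. Extract a subsequence along which $x$ and all the $c_t$, $K_a(s,t)$, $M_{st}(l)$ and $\mathbb E^J\hat C_t(k)$ converge. We keep the same notation for the limits. Put $\mathcal U^L=c+\mathcal G$, a field of the form (8).

By Lemmas 4.3 and 4.4,

$$M_{st}(l)=\operatorname{Cov}\big(f(\mathcal U^{L,0}_s),f(\mathcal U^{L,l}_t)\big)+O(L^{-1/2}),$$

$$\mathbb E^J\hat C_t(k)=\operatorname{Cov}(\mathcal U_t^{L,0},\mathcal U_t^{L,k})+O(L^{-1}).$$

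The second relation also uses $\operatorname{Var}^J(\Pi U_t)=O(1/N)$. Both hold uniformly in $k$ and $l$, for $s,t\ge t_L-L$ in case (A) and for all $s,t\ge0$ in case (B). The sums $\sum_l|s_a(l)|$ are bounded and $\sum_ls_a(l)\to0$, so (23) implies (17) at these times.

Finally let $L\to\infty$. Along a subsequence, either $t'_L\to\infty$, and we make it the origin of time, or $t'_L$ is constant and we are in case (B). Lemma 3.6 produces a reduced solution, on $\mathbb Z$ or on $\mathbb N$ respectively. For this solution, one of the errors in (27) is at least $\frac34\varepsilon$. This contradicts Proposition 3.5. ∎

**Corollary 4.5.** *Assume $\theta=0$, and let $\varphi$ be any map of a finite set $\{1,\dots,q\}$ into itself. There exist an admissible $\Lambda$, a constant $c>0$, disjoint closed intervals $I_1,\dots,I_q$, and $q$ Gaussian initial laws with the following property. For large $n$, the network started from the $i$th law satisfies*

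$$\hat C_t(1)/\hat C_t(0)\in I_{\varphi^t(i)}\qquad\text{for all }0\le t\le e^{cN},$$

*with probability at least $1-e^{-cN}$.*

**Proof.** Take $m=1$, and choose disjoint closed intervals of length $2\varepsilon$ in $[-r,r]$. By Remark 1, we can choose $\Phi$ so that $\Phi_\gamma$ maps $I_i$ to the midpoint of $I_{\varphi(i)}$. Apply Theorem 4.1(ii), with $x$ the midpoint of $I_i$, and take a union bound over $t$. ∎

In particular, centred weights with finite-range correlations can sustain any number of metastable states, or collective oscillations of any period, at any fixed positive noise level.

*Remark 2.* The correlations of the weights are essential here. If $\Lambda(k,l)=0$ for $k\ne0$, then (2) gives $X_t=0$. If $\Lambda$ consists of a single channel, $X_t$ stays on a fixed segment.

*Remark 3.* The order $N$ of the exponent in (18) cannot be improved when $\varepsilon$ is small. From a state of bounded norm, one step of the noise brings the network within a fixed distance of any given unit vector with probability at least $e^{-CN}$.

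*Remark 4.* The amplitude and the range of $\Lambda$ depend on $\Phi$ and $\varepsilon$, and the proofs give no useful bound on them. The assumption $\theta=0$ matters in Lemma 4.4: frozen random currents would feed the carrier with a component that is never renewed. We have not proved Theorem 4.1 for $\theta>0$.
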